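# A Contraction Proof of Stability for Invariant Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference learning with linear features can diverge on off-policy data. Ghosh and Bellemare (2020) showed that it converges when the features are orthogonal and their span is invariant, or nearly invariant, under the transition matrix. Their proof passes through two spectral characterizations of stability and the Bauer–Fike theorem. We obtain the exact and approximate cases together from one application of the triangle inequality, in a norm that measures a vector by the discounted sum of its future sizes. The argument needs no external theorem. It also removes the assumption of diagonalizability, gives a convergence rate for every step size in $(0,1]$, and yields a threshold whose constant is optimal for every positive discount factor.

## 1. Introduction

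The classical convergence proofs of reinforcement learning are contraction arguments. Value iteration contracts the maximum norm, and on-policy projected value iteration contracts the norm weighted by the stationary distribution (Tsitsiklis & Van Roy, 1997). With off-policy data, neither argument applies: the projection may expand the maximum norm, and the transition matrix may expand the norm weighted by the data.

Ghosh and Bellemare (2020) analyze this setting through eigenvalues instead. Their central result is that invariance of the representation makes TD(0) stable. It is stated in two parts, for exact invariance (their Theorem 4.1) and approximate invariance (their Theorem 4.2), which underlie their guarantees for Schur and Krylov bases respectively. We take these two parts together as the main theorem.

In this paper, we show that a contraction argument is available after all. The norm we use satisfies a Bellman equation, so each discounted transition lowers it by a known amount. TD(0) is stable whenever the projection adds back less than this amount. This one comparison proves both stability claims at full strength, with no appeal to the spectral radius or to the perturbation theory of eigenvalues.

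We conclude with a two-state example showing that the constant in the resulting condition cannot be improved.

## 2. Background

We fix a policy in a finite Markov decision process with $n$ state-action pairs. Let $P\in\mathbb R^{n\times n}$ be its row-stochastic transition matrix, $r\in\mathbb R^n$ the reward, and $\gamma\in[0,1)$ the discount factor.

### 2.1. Linear Policy Evaluation

The data distribution $\xi$ is any distribution with full support, and $\Xi=\operatorname{diag}(\xi)$. We write $\langle u,v\rangle=u^\top\Xi v$, and use $\|\cdot\|$ for the associated vector and operator norms, extended to $\mathbb C^n$ in the usual way.

A *representation* is a matrix $\Phi\in\mathbb R^{n\times d}$ of full column rank, and $\Pi=\Phi(\Phi^\top\Xi\Phi)^{-1}\Phi^\top\Xi$ is the projection onto its span. The representation is *orthogonal* if $\Phi^\top\Xi\Phi=I$. It is *$\epsilon$-invariant* if

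$$\|\Pi Pv-Pv\|\le\epsilon\|v\|\qquad\text{for all }v\in\operatorname{Span}(\Phi).$$

It is *invariant* if this holds with $\epsilon=0$, that is, if $P$ maps $\operatorname{Span}(\Phi)$ into itself.

As in Ghosh and Bellemare (2020), TD(0) refers to the expected update with step size $\eta>0$:

$$\theta_{k+1}=\theta_k-\eta\,(A_\Phi\theta_k-\Phi^\top\Xi r),\qquad A_\Phi=\Phi^\top\Xi(I-\gamma P)\Phi. \tag{1}$$

When $A_\Phi$ is invertible, its fixed point is $\theta^*=A_\Phi^{-1}\Phi^\top\Xi r$.

### 2.2. Earlier Stability Arguments

**Spectral Arguments:** Ghosh and Bellemare (2020) reduce convergence to a condition on the spectrum of $A_\Phi$, transfer that condition to $\Pi P\Pi$, and then compare the spectra of $\Pi P\Pi$ and $P$. We know of no other proof of their approximate case. Table 1 shows what replaces each step here.

**Bellman Completeness:** Exact invariance is the transition part of the completeness assumption used for fitted Q-iteration. Wang et al. (2021, Section 4) observe that under completeness the projection has no effect, so the maximum norm controls the iteration; see also Perdomo et al. (2023, Section 3.2.2). Combined with equation (2) below, this settles $\epsilon=0$ at least as briefly as our proof does, and we claim no gain for that case in isolation. It does not recover the approximate case. Passing between $\|\cdot\|$ and the maximum norm costs a factor $\xi_{\min}^{-1/2}\ge\sqrt n$, where $\xi_{\min}=\min_i\xi_i$, even when the eigenbasis of $P$ has condition number one.

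**Adapted Norms:** Building a norm from the iterates of a linear map is a classical device (Rota & Strang, 1960), as is its use in proving robustness to perturbations (see e.g. Barreira & Valls, 2012). We borrow this device. Perdomo et al. (2023) and Lee and Lim (2026) build Lyapunov functions from the *learning* dynamics, which requires a spectral stability condition in advance. Our norm is built from $P$, so it is always finite and is the same for every representation. Discounted sums of amplification factors also appear in the error propagation bounds of Munos (2007).

| Step | Spectral proof | This paper |
|---|---|---|
| Convergence of (1) | Spectral radius criterion, with $\eta$ chosen from the eigenvalues | Geometric decay, with any $\eta\le1$ |
| From $A_\Phi$ to $\Pi P$ | Cyclicity of the spectrum | Equation (2) |
| Approximate invariance | Bauer–Fike theorem | Triangle inequality |
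| Exact invariance | Separate argument | Set $\epsilon=0$ |

*Table 1. Ingredients of the two proofs of stability.*

## 3. Stability Analysis by Contraction

We first fix the notion of stability and express the update in terms of value functions.

**Definition 3.1.** A representation is **stable** if $A_\Phi$ is invertible and, for some $\eta>0$, the iterates (1) converge to $\theta^*$ from every $\theta_0$.

### 3.1. A Contraction Criterion

Each update multiplies the error $\theta_k-\theta^*$ by $I-\eta A_\Phi$, so it suffices to find one norm that this matrix shrinks.

**Proposition 3.1.** *Let $\eta>0$. If $I-\eta A_\Phi$ contracts some norm on $\mathbb R^d$ by a factor $q<1$, then $\Phi$ is stable, and the error in that norm shrinks by a factor $q$ at every step. Moreover, all eigenvalues of $A_\Phi$ have positive real part.*

All proofs are in Appendix A. The last assertion is the spectral form in which Ghosh and Bellemare also express stability. Here it is a by-product.

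### 3.2. Dynamics of Orthogonal Representations

If $\Phi$ is orthogonal, then $\Pi=\Phi\Phi^\top\Xi$ and $I-A_\Phi=\gamma\Phi^\top\Xi P\Phi$. Therefore

$$\Phi\,(I-A_\Phi)=\gamma\,\Pi P\,\Phi. \tag{2}$$

This is the known fact that, for orthogonal features, TD(0) with unit step size is projected value iteration (see e.g. Lee & Lim, 2026). It remains to find a norm on $\operatorname{Span}(\Phi)$ that $\gamma\Pi P$ contracts.

## 4. Representations with Contraction Guarantees

### 4.1. The Return Norm

We treat the size of a vector as a reward and form its discounted return.

**Definition 4.1.** The **return norm** $N$ and the **horizon** $L$ are

$$N(v)=\sum_{t\ge0}\gamma^t\|P^tv\|,\qquad L=\sum_{t\ge0}\gamma^t\|P^t\|.$$

Both series converge, because the entries of every $P^t$ lie in $[0,1]$. The function $N$ is a norm, being a sum of seminorms whose first term is a norm. Directly from the definition, for all $v\in\mathbb R^n$,

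$$\gamma N(Pv)=N(v)-\|v\|\qquad\text{and}\qquad N(v)\le L\|v\|. \tag{3}$$

### 4.2. Exactly and Approximately Invariant Representations

By (3), a discounted transition lowers the return norm of $v$ by exactly $\|v\|$. On an $\epsilon$-invariant span, the projection then raises it by at most $\gamma\epsilon L\|v\|$. Comparing the two gives our main result.

**Theorem 4.1.** *An orthogonal, $\epsilon$-invariant representation is stable if*

$$\gamma\epsilon L<1.$$

*More precisely, let $\delta=(1-\gamma\epsilon L)/L$. For every $\eta\in(0,1]$,*

$$N(\Phi\theta_k-\Phi\theta^*)\le(1-\eta\delta)^k\,N(\Phi\theta_0-\Phi\theta^*).$$

Setting $\epsilon=0$ gives the first part of the theorem of Ghosh and Bellemare.

**Corollary 4.1.1** (Ghosh & Bellemare, 2020, Theorem 4.1). *Every orthogonal invariant representation is stable, and satisfies $\operatorname{Spec}(\Pi P\Pi)\subseteq\operatorname{Spec}(P)\cup\{0\}$.*

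In particular, the Schur representation is stable. For a complex Schur basis, the same proofs apply with conjugate transposes.

Bounding $L$ by a geometric series gives the second part. We read the thresholds below as $+\infty$ when $\gamma=0$.

**Corollary 4.1.2** (Ghosh & Bellemare, 2020, Theorem 4.2). *Suppose $P=SDS^{-1}$ with $S,D\in\mathbb C^{n\times n}$ and $D$ diagonal, and let $\kappa=\|S\|\,\|S^{-1}\|$. An orthogonal, $\epsilon$-invariant representation is stable if*

$$\epsilon<\frac{1-\gamma}{\gamma}\,\frac1\kappa .$$

The eigenbasis serves only to bound $L$, and Theorem 4.1 applies equally when $P$ is defective. For instance, every stochastic $P$ satisfies

$$\|P^tv\|\le\|P^tv\|_\infty\le\|v\|_\infty\le\xi_{\min}^{-1/2}\|v\|,$$

so $\epsilon<\frac{1-\gamma}{\gamma}\sqrt{\xi_{\min}}$ always suffices.

### 4.3. Positive-Definite Representations

The remaining theorem of Ghosh and Bellemare requires neither invariance nor orthogonality. For completeness, we note that it too follows from Proposition 3.1, by the standard Euclidean estimate used for on-policy TD (see e.g. Bhandari et al., 2018).

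**Proposition 4.1** (Ghosh & Bellemare, 2020, Theorem 4.3). *If $\gamma\langle v,Pv\rangle<\|v\|^2$ for every nonzero $v\in\operatorname{Span}(\Phi)$, then $A_\Phi$ is positive definite and $\Phi$ is stable.*

## 5. A Two-State Example

We now ask how much the triangle inequality gives away. Consider the two-state chain of Tsitsiklis and Van Roy (1996), in which both states lead to the second. When the second state is rarely sampled, a feature can be almost invariant and still cause divergence. This happens arbitrarily close to the threshold of Theorem 4.1.

**Proposition 5.1.** *For every $\gamma\in(0,1)$ and $c>1$, this chain admits a data distribution and an orthogonal, $\epsilon$-invariant representation that is not stable, although $\gamma\epsilon L<c$.*

## 6. Conclusion

We have shown that stability under exact and approximate invariance follows from a single contraction estimate. The approximate case costs one more term than the exact case, and neither needs a spectral characterization of TD(0). The tolerance to imperfect invariance is controlled by the discounted growth of the powers of $P$, for which the condition number of an eigenbasis provides one upper bound.

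## References

Barreira, L. and Valls, C. Nonuniformly hyperbolic cocycles: admissibility and robustness. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 11:545–564, 2012.

Bhandari, J., Russo, D., and Singal, R. A finite time analysis of temporal difference learning with linear function approximation. In *COLT*, 2018.

Ghosh, D. and Bellemare, M. G. Representations for stable off-policy reinforcement learning. In *ICML*, 2020. arXiv:2007.05520.

Lee, D. and Lim, H.-D. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

Munos, R. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control and Optimization*, 46:541–561, 2007.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. A complete characterization of linear estimators for offline policy evaluation. *J. Mach. Learn. Res.*, 24, 2023. arXiv:2203.04236.

Rota, G.-C. and Strang, G. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

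Tsitsiklis, J. N. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 42:674–690, 1997.

Wang, R., Wu, Y., Salakhutdinov, R., and Kakade, S. M. Instabilities of offline RL with pre-trained neural representation. In *ICML*, 2021. arXiv:2103.04947.

## A. Proofs

### A.1. The Main Theorem

**Proof of Proposition 3.1** (contraction implies stability). Let $M=I-\eta A_\Phi$. If $A_\Phi x=0$, then $Mx=x$, which forces $x=0$. Hence $\theta^*$ exists, and (1) reads $\theta_{k+1}-\theta^*=M(\theta_k-\theta^*)$. This gives convergence at rate $q$.

For the last assertion, let $A_\Phi z=\lambda z$ with $0\ne z\in\mathbb C^d$. Since $M^k\to0$, we have $(1-\eta\lambda)^kz\to0$. Thus $|1-\eta\lambda|<1$, and $\operatorname{Re}\lambda>0$. ∎

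**Proof of Theorem 4.1** ($\gamma\epsilon L<1$ implies contraction). For $v\in\operatorname{Span}(\Phi)$,

$$
\begin{aligned}
N(\gamma\Pi Pv)&\le\gamma N(Pv)+\gamma N(\Pi Pv-Pv)&&\text{(triangle inequality)}\\
&\le N(v)-(1-\gamma\epsilon L)\,\|v\|&&\text{(by (3) and $\epsilon$-invariance)}\\
&\le(1-\delta)\,N(v)&&\text{(since $\|v\|\ge N(v)/L$).}
\end{aligned}
$$

By (2), $I-A_\Phi$ therefore contracts the norm $x\mapsto N(\Phi x)$ by a factor $1-\delta$. For $\eta\in(0,1]$, the convex combination $I-\eta A_\Phi=(1-\eta)I+\eta(I-A_\Phi)$ contracts it by $1-\eta\delta$, and Proposition 3.1 applies. ∎

**Proof of Corollary 4.1.1** (exact invariance). Stability is Theorem 4.1 with $\epsilon=0$. The inclusion is the direct observation made by Ghosh and Bellemare: $\Pi P\Pi$ equals $P$ on the invariant subspace $\operatorname{Span}(\Phi)$, and is zero on its orthogonal complement. ∎

**Proof of Corollary 4.1.2** (approximate invariance). The powers $D^t=S^{-1}P^tS$ are bounded, so the entries of $D$ have modulus at most one. Since $D$ and $\Xi$ are diagonal, $\|D^t\|\le1$. Hence $\|P^t\|\le\kappa$ for all $t$, and $\gamma\epsilon L\le\gamma\epsilon\kappa/(1-\gamma)<1$. ∎

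### A.2. Complements

**Proof of Proposition 4.1** (positive-definite representations). For $x\ne0$ and $v=\Phi x$, we have $x^\top A_\Phi x=\|v\|^2-\gamma\langle v,Pv\rangle>0$. Let $\mu>0$ be the minimum of this form on the Euclidean unit sphere, and let $b=\|A_\Phi\|_2$. With $\eta=\mu/b^2$,

$$\|x-\eta A_\Phi x\|_2^2\le(1-2\eta\mu+\eta^2b^2)\,\|x\|_2^2=(1-\mu^2/b^2)\,\|x\|_2^2,$$

and Proposition 3.1 applies. ∎

**Proof of Proposition 5.1** (sharpness). For $0<a<\gamma$ and $0<p<1$, take

$$P=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad \xi=(1-p,\;p),\qquad u=\begin{pmatrix}a\\1\end{pmatrix},\qquad\Phi=\frac{u}{\|u\|}.$$

Here $P^t=P$ for $t\ge1$ and $\|Pv\|=|v_2|$. Thus $\|P\|=p^{-1/2}$ and

$$L=1+\frac{\gamma}{(1-\gamma)\sqrt p}.$$

Put $m=\langle u,Pu\rangle=(1-p)a+p$ and $s=\|u\|^2=(1-p)a^2+p$. Since $\|Pu\|=1$, we have $\|\Pi Pu-Pu\|^2=1-m^2/s$. The iteration matrix and the smallest admissible $\epsilon$ are therefore

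$$A_\Phi=1-\frac{\gamma m}{s},\qquad\epsilon=\frac{\sqrt{s-m^2}}{s}=\frac{(1-a)\sqrt{p(1-p)}}{s}.$$

As $p\to0$,

$$A_\Phi\to1-\frac\gamma a<0,\qquad\gamma\epsilon L\to\frac{\gamma^2(1-a)}{a^2(1-\gamma)}.$$

The second limit tends to $1$ as $a\uparrow\gamma$. Choose $a$ so that it is below $c$, and then $p$ small enough that $A_\Phi<0$ and $\gamma\epsilon L<c$. For every $\eta>0$, each update multiplies the error by $1-\eta A_\Phi>1$, so $\Phi$ is not stable. ∎
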